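# A Short Proof That the Most Probable Labeling Problem Is NP-Hard for a Fixed HMM

Claude

*Autonomous unpublished manuscript*

**Abstract.** Brejová, Brown and Vinař proved that there is a fixed hidden Markov model (HMM) for which finding the most probable labeling of a binary string is NP-hard. We give a short direct proof, using an explicit HMM with 17 states and two labels. A labeling of our input string splits a list of integers into two parts, and its probability is an increasing linear function of the product of the two sums. Decoding therefore solves PARTITION. The same calculation reproves their NP-completeness theorem for coloring layered digraphs, with at most 18 vertices per layer.

## 1 Introduction

We give a simpler proof that the most probable labeling problem is NP-hard for one fixed HMM, with two labels and a binary alphabet. The only hardness result we assume is the NP-completeness of PARTITION.

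HMMs annotate biological sequences by means of labels attached to their states [4]. We use the conventions of [1]. The model starts in an initial state $s$, emits one symbol in every state it visits, and stops once a final state $f$ has emitted its symbol. For a string $S$ and a sequence of labels $\Lambda$, let $\Pr(S,\Lambda)$ be the total probability of the state paths that emit $S$ and carry the labels $\Lambda$. A *most probable labeling* of $S$ maximizes this sum.

Lyngsø and Pedersen [7] showed that finding such a labeling is NP-hard when the model is part of the input. Brejová, Brown and Vinař [1] showed that it is NP-hard even for a fixed model. They first reduce SAT to a path counting problem in layered digraphs of bounded width. Each clause receives its own copy of the truth assignment, and components that multiply and square binary numbers force the copies to agree. They then simulate the digraphs by a very large HMM and recode its alphabet in binary.

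They also remark that their ideas give a direct reduction to a smaller model. We recall the journal version [2] as carrying this out with a few dozen states, but we could not consult its text, so our detailed comparisons refer to [1]. A short reduction is known for the most probable *footprint* in a fixed HMM [8]. It matches one footprint against different parts of the input, which cannot be done with a labeling.

In our proof, each choice is made in only one block of the input, so there are no copies to compare. The model is defined directly over the binary alphabet. Its paths select at most one white and at most one black position, and the sum over these two independent selections does all the arithmetic.

Two of our ingredients are old. Testing for an even split by maximizing the product of the two sums goes back to Karp's reduction from PARTITION to weighted maximum cut [6]. De Campos [3] used a related product for MAP inference in Bayesian networks whose parameters depend on the instance. Evaluating numbers, and quadratic expressions in them, by summing over paths is a classical technique for probabilistic automata [10, 9] (see [11] for the history), and it also underlies [1]. Our contribution is the model and the encoding that combine these ideas in a short argument.

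## 2 NP-Completeness Proof

We reduce from the following problem, which is NP-complete [6], [5, problem SP12].

**Definition 1 (PARTITION).** *Given positive integers $a_1,\dots,a_m$ in binary, can they be colored white and black so that the two colors have equal sums?*

**Theorem 1.** *There is an HMM $M$ with 17 states, two labels and alphabet $\{0,1\}$ for which finding a most probable labeling of an input string is NP-hard. Given a string $S$ and a rational number $\theta$, it is NP-complete to decide whether some labeling $\Lambda$ has $\Pr(S,\Lambda)\ge\theta$ in $M$.*

*Goal of the Construction.* Take an instance of PARTITION and let $A=a_1+\dots+a_m$. Doubling all the numbers if necessary, we assume that every $a_i\ge2$. We will write each $a_i$ as one block of a binary string. A labeling will color the blocks, and its probability will increase with the product of the white sum and the black sum.

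*The Model.* The model $M$ has a final state $f$, which is white and emits 0, and 16 *regular* states
$$(x,c,p,q)\in\{0,1\}\times\{\text{white},\text{black}\}\times\{0,1\}\times\{0,1\}.$$
Such a state always emits $x$ and has label $c$. The bits $p$ and $q$ are its *white flag* and *black flag*. The initial state is $s=(0,\text{white},0,0)$. The *weight* $\omega(v)\in\{1,2,4\}$ of a regular state $v$ is the product of **one factor 2 for each flag that equals the emitted symbol**.

There are three kinds of transitions between regular states.

1. From any state, we may move to either of the two states with the same label and flags.
2. Between two states emitting 0, we may switch the label, keeping the flags.
3. From a state emitting 0 to a state emitting 1, we may raise the flag of the current label from 0 to 1, keeping the label and the other flag.

Each such transition into $v$ has probability $\omega(v)/16$. A state has at most four of them, so their total is at most 1. The remaining probability goes to $f$.

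A state emitting 1 has only the two transitions of the first kind. Their targets have weights 4 and 1 if $p=q$, and weights 2 and 2 otherwise. Such a state therefore moves to $f$ with probability
$$11/16\ \text{ if } p=q,\qquad 12/16\ \text{ if } p\ne q. \tag{1}$$

*The Input String.* In a binary string $x_1\dots x_n$, the *height* $h(t)$ is the number of zeros minus the number of ones in $x_1\dots x_t$. A *peak* is a position $t$ with $x_tx_{t+1}=01$, and its *value* is $2^{h(t)}$. We encode positive integers by
$$E(1)=01,\qquad E(2a)=0\,E(a)\,1,\qquad E(2a+1)=0\,E(a)\,101 .$$

**Lemma 1.** *Let $a\ge1$ have $k$ binary digits. Then $E(a)$ has length at most $4k$ and equally many zeros and ones. It consists of $0^k$ followed by a string that begins and ends with 1 and does not contain $00$. The values of its peaks sum to $2a$.*

*Proof.* We use induction on $k$. The string $01$ has a single peak, of value 2. Passing from $E(a)$ to $0E(a)1$ creates no new peak and raises the old peaks by one, so the sum doubles. Appending $01$ then adds one peak of value 2. The claims about length and shape are preserved by these steps. □

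Let $X=E(a_1)\cdots E(a_m)=x_1\dots x_n$, and call $E(a_i)$ the $i$-th *block*. Each block ends with a 1 at height zero, so the peaks of $X$ are those of its blocks, with the same values.

Call a labeling of $X$ *admissible* if it starts with white and changes only between two consecutive zeros. By Lemma 1, an admissible labeling gives all peaks of a block the same color, which we call the color of the block. Conversely, every coloring of the blocks arises from an admissible labeling: since $a_i\ge2$, each block begins with $00$, and we can choose its color at its second position.

For an admissible labeling, let $W$ and $B$ be the total values of the white and of the black peaks. These are twice the sums of the white and of the black numbers $a_i$. Hence $W+B=2A$, and $WB=A^2-(W-A)^2$. We conclude:

$(*)$ *Every admissible labeling has $WB\le A^2$. Some admissible labeling has $WB=A^2$ if and only if the PARTITION instance has a solution.*

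*Summing over Paths.* A *run* is a path of $n$ regular states that starts in $s$ and emits $X$. Its weight is the product of the weights of its states (see Fig. 1). By the transition rules, the labeling of every run is admissible.

```
position      1  2  3  4    5  6  7  8  9  10
symbol        0  0  1  1    0  0  1  1  0  1
peak value       4             4        2
label         w  w  w  w    w  b  b  b  b  b
white flag    0  0  1  1    1  1  1  1  1  1
black flag    0  0  0  0    0  0  0  0  0  1
weight        4  4  2  2    2  2  2  2  2  4
```

**Fig. 1. A run on $X=E(2)E(3)$.** The labeling has $W=4$ and $B=6$. The flags rise after the peaks at positions 2 and 9, which have values 4 and 2. The run has weight $2^{10}\cdot4\cdot2$.

**Lemma 2.** *Fix an admissible labeling. The runs with this labeling that end with flags $(0,0)$, $(1,0)$, $(0,1)$ and $(1,1)$ have total weights $2^n$, $2^nW$, $2^nB$ and $2^nWB$, respectively.*

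*Proof.* The symbols and labels are fixed, so a run is determined by the histories of its two flags. The white flag either stays 0 throughout or rises immediately after one white peak. The black flag does the same with black peaks. Every pair of such choices gives exactly one run, since no peak has both colors.

Each flag contributes a factor 2 to the weight for every position at which it agrees with $X$. A flag that stays 0 agrees at the $n/2$ zeros. A flag that rises after peak $t$ agrees at the zeros up to $t$ and at the ones after $t$. Since $X$ has $n/2$ ones, that makes $n/2+h(t)$ positions.

Summed over its possible histories, the white flag thus contributes $2^{n/2}$ if it ends at 0, and $2^{n/2}W$ if it ends at 1. The same holds for the black flag with $B$ in place of $W$. Multiplying the two contributions proves the lemma. □

*Proof of Theorem 1.* We give $M$ the input $S=X0$. The paths that generate $S$ are the runs followed by $f$. Thus only an admissible labeling of $X$, followed by white, can have positive probability. Let $\Lambda$ be such a labeling.

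Because $\omega(s)=4$, the $n-1$ transitions of a run of weight $z$ have probability $z/(4\cdot16^{n-1})$. The run ends in a state emitting 1, so its step to $f$ has the probability given in (1). By Lemma 2,
$$\Pr(S,\Lambda)=\frac{2^n\,(11+12W+12B+11WB)}{4\cdot16^{n}}=\frac{11+24A+11\,WB}{4\cdot 8^{n}} . \tag{2}$$

Set $\theta=(11+24A+11A^2)/(4\cdot8^n)$. By $(*)$ and (2), some labeling has probability at least $\theta$ if and only if the PARTITION instance has a solution. In that case, every most probable labeling has $W=B$ and so exhibits a solution.

By Lemma 1, the length of $S$ is linear in the size of the instance, and $S$ and $\theta$ can be computed in polynomial time. This proves both hardness claims. The decision problem is in NP because the forward algorithm [4], restricted at each position to states with the prescribed label, computes $\Pr(S,\Lambda)$ exactly in polynomial time. □

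The theorem also holds under the convention that an HMM has no final state and runs for a prescribed number of steps. Give $f$ a self-loop of probability 1 and use the input $X$. Since $X$ ends with 1, no path generating it visits $f$. An admissible labeling then has probability $4(1+2A+WB)/8^n$, and $(*)$ applies as before.

**Connection to Layered Digraphs.** The graph problem that serves as the intermediate step in [1] is no longer needed, but its hardness follows from the same count.

**Definition 2 (BEST-LAYER-COLORING [1]).** *The input is an integer $T$ and a digraph with white and black vertices, divided into layers so that every edge leads from one layer to the next. Can we choose a color for each layer so that at least $T$ paths from the first layer to the last use only vertices of the chosen colors?*

**Corollary 1.** BEST-LAYER-COLORING *is NP-complete, even with at most 18 vertices per layer.*

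*Proof.* For a given choice of colors, the paths can be counted layer by layer, so the problem is in NP.

For hardness, let the first layer consist of four copies of $s$. For $2\le t\le n$, let layer $t$ contain $\omega(v)$ copies of each regular state $v$ that emits $x_t$. A layer then has at most $2(4+2+2+1)=18$ vertices. Color each copy by its label. Whenever $M$ has a transition from $u$ to $v$, join every copy of $u$ to every copy of $v$ in the next layer.

A run of weight $z$ corresponds to exactly $z$ paths. By Lemma 2, an admissible choice of colors therefore has $2^n(1+2A+WB)$ paths, and any other choice has none. By $(*)$, the threshold $T=2^n(1+A)^2$ can be reached if and only if the PARTITION instance has a solution. □

## 3 Conclusions and Future Work

We have reproved both hardness theorems of [1] by one reduction, in which two independent flags multiply the two sums of a partition. The construction also shows that hardness does not require exponentially many paths per labeling. A path of $M$ with given symbols and labels is determined by the positions at which its flags rise, so a labeling of a string of length $n$ has at most $n^2$ paths.

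We chose the model to keep the proof short, and we do not claim that 17 states are necessary. It would be interesting to determine the smallest HMM over a binary alphabet that is NP-hard to decode.
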